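# A Short Proof of the Optimality System for Total Variation Restoration with Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation minimization under pointwise bounds on a filtered squared residual is considered. Dong, Hintermüller and Rincon-Camacho showed that weak limit points of a quadratic penalty scheme satisfy the optimality condition of a model with a spatially dependent fidelity weight. They assume that the penalty multipliers are bounded in $L^1$ and that the norms of the blurred iterates converge to the norm of the blurred limit. A short proof of all assertions of this theorem is given. It rests on a single inequality between function values. The $L^1$-bound is kept, while the norm convergence and the coercivity assumptions are not used. The same inequality yields the $L^1$-bound when a strictly feasible image exists, and exact complementarity when the filter is a convolution.

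## 1 Introduction

A blurred and noisy image on a domain $\Omega\subset\mathbb R^2$ is commonly modelled as $z=K\hat u+\eta$. Here $\hat u$ is the true image, $K\in\mathcal L(L^2(\Omega))$ is known, and $\eta$ is noise of variance $\sigma^2$. Following Rudin, Osher and Fatemi [14], one estimates $\hat u$ by minimizing the total variation

$$J(u)=\sup\Big\{\int_\Omega u\,\operatorname{div}\vec v\,dx:\ \vec v\in (C_0^\infty(\Omega))^2,\ \|\vec v\|_\infty\le1\Big\}\tag{1.1}$$

under one global constraint on $Ku-z$. Under suitable assumptions this constraint can be traded for a scalar Lagrange multiplier; see [7]. Since textures and flat regions call for different amounts of smoothing, one is led to replace the scalar by a function $\lambda\ge0$:

$$\text{minimize}\quad J(u)+\frac12\int_\Omega\lambda\,(Ku-z)^2\,dx\quad\text{over }u\in BV(\Omega).\tag{1.2}$$

In [4] the weight is constant on the regions of a segmentation, and in [2] it is derived from one variance constraint per pixel. The function space theory is due to Dong, Hintermüller and Rincon-Camacho [9]. Their main analytical result, [9, Theorem 6], obtains $\lambda$ as a limit of filtered penalty multipliers for a locally constrained problem. It justifies (1.2) and motivates their update rule for $\lambda$. The framework was carried over to $L^1$-fidelity in [10] and to total generalized variation in [6]; see [12] for further parameter choice rules. The proof in [9] differentiates the penalty term and passes to the limit in a subdifferential inclusion. This inclusion contains a product of two weakly convergent sequences, and an additional hypothesis is imposed to make one factor converge strongly.

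In this paper we take the limit first and differentiate afterwards. The multipliers are then only tested against fixed functions, so no such product occurs. We obtain every assertion of [9, Theorem 6], for any weak limit point, from the $L^1$-bound on the multipliers assumed there. No result of [9] is used.

The underlying mechanism is classical for convex programs with finitely many constraints: a minimizer of the quadratic penalty function also minimizes a Lagrangian, and one may pass to the limit in the resulting inequality. See Luenberger [13, Sect. 10.11], from where we also take the monotonicity of the penalized values, and Bertsekas, Ozdaglar and Tseng [5]. Our contribution is to arrange this argument so that it works for a continuum of constraints, a merely bounded filter and weakly convergent iterates.

The paper is organized as follows. Section 2 states the problem and proves the theorem. Two consequences of the proof are drawn in Sect. 3. Section 4 compares the argument with other approaches, and Sect. 5 concludes.

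## 2 Spatially Adapted Regularization by Local Constraints

We write $\|\cdot\|_p$ for the $L^p$-norm, $a^+=\max(a,0)$, and $u_\Omega$ for the mean value of $u$. As in [9], $\Omega$ is bounded, open and regular enough for the Sobolev–Poincaré inequality

$$\|u-u_\Omega\|_2\le c\,J(u)\quad\text{for all }u\in BV(\Omega).\tag{2.1}$$

A connected Lipschitz domain suffices [3, Chap. 3]. In particular, $BV(\Omega)$ embeds continuously in $L^2(\Omega)$. Throughout, $K\in\mathcal L(L^2(\Omega))$, $z\in L^2(\Omega)$, $\sigma\ge0$, and $w\in L^\infty(\Omega\times\Omega)$ is non-negative. Set

$$S(u)(x)=\int_\Omega w(x,y)(Ku-z)^2(y)\,dy,\qquad g(u)=S(u)-\sigma^2 .$$

The locally constrained problem is

$$\text{minimize}\quad J(u)\quad\text{over }\mathcal U=\{u\in BV(\Omega):\ g(u)\le0\text{ a.e. in }\Omega\},\tag{2.2}$$

and its penalized version, for $\gamma>0$, is

$$\text{minimize}\quad \mathcal F_\gamma(u)=J(u)+\frac\gamma2P(u)\quad\text{over }u\in BV(\Omega),\qquad P(u)=\|g(u)^+\|_2^2 .\tag{2.3}$$

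With a solution $u_\gamma$ of (2.3) we associate the multipliers

$$\lambda_\gamma^\circ=\gamma\,g(u_\gamma)^+,\qquad \lambda_\gamma(y)=\int_\Omega w(x,y)\lambda_\gamma^\circ(x)\,dx .$$

By Fubini's theorem,

$$\int_\Omega\lambda_\gamma^\circ\,S(v)\,dx=\int_\Omega\lambda_\gamma\,(Kv-z)^2\,dy\quad\text{for all }v\in L^2(\Omega).\tag{2.4}$$

By (1.1), $J:L^2(\Omega)\to[0,+\infty]$ is a supremum of continuous linear functionals. Hence it is convex and weakly lower semicontinuous. The map $g:L^2(\Omega)\to L^\infty(\Omega)$ is pointwise convex because $w\ge0$, and it is continuous because

$$\|g(u)-g(v)\|_\infty\le\|w\|_\infty\|K(u-v)\|_2\,\|K(u+v)-2z\|_2 .$$

Thus $P$ and $u\mapsto\|g(u)^+\|_1$ are convex and continuous, and therefore weakly lower semicontinuous on $L^2(\Omega)$.

### 2.1 Existence of Solutions and Limit Points

The main theorem takes solutions of (2.3) and a weak limit point as given. For completeness we first recall why these exist, using the coercivity argument of [1]; compare [9, Theorem 2, Proposition 5]. This subsection is not needed in Sect. 2.2.

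**Proposition 1** *Assume that $K\chi_\Omega\neq0$ and that, for some $\epsilon>0$,*

$$\int_\Omega\int_\Omega w(x,y)\phi^2(y)\,dy\,dx\ge\epsilon\|\phi\|_2^2\quad\text{for all }\phi\in L^2(\Omega).\tag{2.5}$$

*Then (2.3) has a solution for each $\gamma>0$. If moreover $\mathcal U\ne\emptyset$ and $\gamma_n\to+\infty$, then $\{u_{\gamma_n}\}$ has a weak limit point in $L^2(\Omega)$, and every such point solves (2.2).*

*Proof* From (2.5) and (2.1) we get

$$\epsilon\|Ku-z\|_2^2\le\sigma^2|\Omega|+\sqrt{|\Omega|P(u)},\qquad |u_\Omega|\,\|K\chi_\Omega\|_2\le\|Ku\|_2+c\|K\|J(u).$$

Together with (2.1), this shows that bounds on $J(u)$ and $P(u)$ give a bound on $\|u\|_2$. Hence the weakly lower semicontinuous functional $\mathcal F_\gamma$ attains its infimum. For every $v\in\mathcal U$ we have $J(u_{\gamma_n})+\frac{\gamma_n}2P(u_{\gamma_n})\le J(v)$. So $\{u_{\gamma_n}\}$ is bounded in $L^2(\Omega)$, and each weak limit point $\tilde u$ satisfies $P(\tilde u)=0$ and $J(\tilde u)\le J(v)$. □

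The condition $\mathcal U\neq\emptyset$ is tacit in the existence results of [9]. In Theorem 3 below it is a conclusion.

### 2.2 The First-order Optimality System

The following inequality is the function space version of the Lagrangian property in [13, Sect. 10.11].

**Lemma 2** *If $u_\gamma$ solves (2.3), then*

$$J(u_\gamma)+\gamma P(u_\gamma)\le J(v)+\int_\Omega\lambda_\gamma^\circ\,g(v)\,dx\quad\text{for all }v\in BV(\Omega).\tag{2.6}$$

*Proof* Put $a=g(u_\gamma)$, $b=g(v)-a$ and $u^t=u_\gamma+t(v-u_\gamma)$ for $0<t<1$. Convexity gives $g(u^t)\le a+tb\le a^++tb$, and so $g(u^t)^+\le|a^++tb|$. Consequently,

$$0\le\frac{\mathcal F_\gamma(u^t)-\mathcal F_\gamma(u_\gamma)}t\le J(v)-J(u_\gamma)+\gamma\int_\Omega a^+b\,dx+\frac{\gamma t}2\|b\|_2^2 .$$

Let $t\to0$ and note that $\gamma\int_\Omega a^+b\,dx=\int_\Omega\lambda_\gamma^\circ g(v)\,dx-\gamma P(u_\gamma)$. □

From now on the index $\gamma_n$ in $u_{\gamma_n}$, $\lambda_{\gamma_n}$, $\lambda^\circ_{\gamma_n}$ is abbreviated to $n$.

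**Theorem 3** *Let $\gamma_n\to+\infty$, let $u_n$ solve (2.3) with $\gamma=\gamma_n$, and let $\tilde u$ be a weak limit point of $\{u_n\}$ in $L^2(\Omega)$. Assume that*

$$\|\lambda_n^\circ\|_1=\gamma_n\|(S(u_n)-\sigma^2)^+\|_1\le C\quad\text{for all }n.\tag{2.7}$$

*Then there are $\tilde\lambda\in L^\infty(\Omega)$, a bounded Borel measure $\tilde\lambda^\circ$ on $\bar\Omega$ and a subsequence $\{n_k\}$ with the following properties.*

(i) *$\tilde\lambda\ge0$ a.e., and $\int_\Omega\lambda_{n_k}f\,dx\to\int_\Omega\tilde\lambda f\,dx$ for every $f\in L^1(\Omega)$.*

(ii) *Some $j(\tilde u)\in\partial J(\tilde u)$ satisfies*

$$\langle j(\tilde u),v\rangle_{BV(\Omega)^*,BV(\Omega)}+2\int_\Omega\big(K^*\tilde\lambda(K\tilde u-z)\big)v\,dx=0\quad\text{for every }v\in BV(\Omega).$$

(iii) *$\tilde\lambda^\circ\ge0$, and $\int_\Omega\varphi\lambda_{n_k}^\circ\,dx\to\int_{\bar\Omega}\varphi\,d\tilde\lambda^\circ$ for every $\varphi\in C(\bar\Omega)$. Along the whole sequence, $\int_\Omega\lambda_n^\circ(S(u_n)-\sigma^2)\,dx\to0$.*

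*Moreover, $\tilde u$ solves (2.2), and it solves (1.2) with $\lambda=2\tilde\lambda$.*

*Proof* By (2.7), $0\le\lambda_n\le C\|w\|_\infty$. A bounded sequence in the dual of a separable Banach space has a weak\* convergent subsequence. We may therefore choose $\{n_k\}$ such that $u_{n_k}\rightharpoonup\tilde u$, while $\lambda_{n_k}$ and $\lambda^\circ_{n_k}$ have weak\* limits $\tilde\lambda\in L^1(\Omega)^*$ and $\tilde\lambda^\circ\in C(\bar\Omega)^*$. Both limits are non-negative. This gives (i) and the first sentence of (iii).

Next, (2.6) with $v=0$ gives $J(u_n)\le C\|g(0)\|_\infty$, and (2.7) gives $\|g(u_n)^+\|_1\to0$. By lower semicontinuity, $\tilde u\in\mathcal U$. For $v\in\mathcal U$, (2.6) gives $J(u_n)\le J(v)$, so $\tilde u$ solves (2.2).

We turn to (ii). Let $v\in BV(\Omega)$. Since $S(\tilde u)\le\sigma^2$, we have $g(v)\le S(v)-S(\tilde u)$. Hence (2.6) and (2.4) yield

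$$J(u_n)\le J(v)+\int_\Omega\lambda_n\big[(Kv-z)^2-(K\tilde u-z)^2\big]\,dy .\tag{2.8}$$

The bracket is a fixed function in $L^1(\Omega)$. By (i) and the lower semicontinuity of $J$,

$$J(\tilde u)\le J(v)+\int_\Omega\tilde\lambda\big[(Kv-z)^2-(K\tilde u-z)^2\big]\,dy .$$

This says that $\tilde u$ solves (1.2) with $\lambda=2\tilde\lambda$. Replace $v$ by $\tilde u+t(v-\tilde u)$ with $0<t<1$, use the convexity of $J$, divide by $t$ and let $t\to0$. We obtain

$$J(\tilde u)\le J(v)+2\int_\Omega\tilde\lambda\,(K\tilde u-z)\,K(v-\tilde u)\,dy .$$

Thus $j(\tilde u):=-2K^*\tilde\lambda(K\tilde u-z)\in L^2(\Omega)\subset BV(\Omega)^*$ belongs to $\partial J(\tilde u)$, which is (ii).

It remains to show that $p_n:=\int_\Omega\lambda_n^\circ g(u_n)\,dx=\gamma_nP(u_n)\ge0$ tends to zero. Fix $m$. For all large $n$ we have $\gamma_n\ge\gamma_m$, and then

$$J(u_m)\le\mathcal F_{\gamma_m}(u_m)\le\mathcal F_{\gamma_m}(u_n)\le J(u_n)+\tfrac12p_n\le J(\tilde u)-\tfrac12p_n ,$$

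where the last step is (2.6) with $v=\tilde u$. Hence $\limsup_np_n\le2(J(\tilde u)-J(u_m))$. Taking $m=n_k$ and using $J(\tilde u)\le\liminf_kJ(u_{n_k})$, we conclude that $p_n\to0$. □

Assertions (i)–(iii) are those of [9, Theorem 6]. That theorem assumes, in addition to (2.7), that $\|Ku_n\|_2\to\|K\tilde u\|_2$, that $K\chi_\Omega\ne0$, and that $w$ is normalized and satisfies (2.5). It is therefore contained in Theorem 3.

## 3 Boundedness and Complementarity of the Multipliers

The choice $\varphi=1$ in (iii) shows that the bound (2.7) is necessary along $\{n_k\}$. Lemma 2 also gives the sufficient condition of Slater type familiar from convex programming.

**Corollary 4** *Suppose that $S(v)\le\sigma^2-\delta$ a.e. for some $v\in BV(\Omega)$ and $\delta>0$. Then $\|\lambda_\gamma^\circ\|_1\le J(v)/\delta$ for every $\gamma>0$ and every solution of (2.3). Such $v$ and $\delta$ exist if $\sigma>0$ and $z$ lies in the closure of the range of $K$.*

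*Proof* By (2.6), $0\le J(v)-\delta\|\lambda_\gamma^\circ\|_1$. The last statement follows from $S(v)\le\|w\|_\infty\|Kv-z\|_2^2$ and the density of $BV(\Omega)$ in $L^2(\Omega)$. □

In particular, (2.7) holds automatically for denoising ($K=I$) with $\sigma>0$. Our second consequence is the complementarity relation in the limit, which is taken as a hypothesis in the derivation of [9, (2.20)].

**Corollary 5** *In the situation of Theorem 3, suppose that $S(\tilde u)$ has a representative in $C(\bar\Omega)$, or that $\{\lambda_n^\circ\}$ is bounded in $L^2(\Omega)$. Then*

$$\int_{\bar\Omega}(S(\tilde u)-\sigma^2)\,d\tilde\lambda^\circ=0 .$$

*The first alternative holds whenever $w(x,y)=h(x-y)$ with $h\in L^\infty(\mathbb R^2)$.*

*Proof* Feasibility of $\tilde u$ and (2.6) give

$$0\le-\int_\Omega\lambda_n^\circ\,g(\tilde u)\,dx\le J(\tilde u)-J(u_n).$$

By lower semicontinuity the integral tends to zero along $\{n_k\}$. In the first case, apply (iii) with $\varphi=g(\tilde u)$. In the second case, (iii) and the density of $C(\bar\Omega)$ in $L^2(\Omega)$ show that $\lambda_{n_k}^\circ$ converges weakly in $L^2(\Omega)$ to a density of $\tilde\lambda^\circ$, and we test with $g(\tilde u)$. Finally, if $w(x,y)=h(x-y)$, then $S(\tilde u)$ is the convolution of a bounded function with an integrable one, and is therefore continuous on $\mathbb R^2$. □

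## 4 Comparison with Other Proof Techniques

The only earlier proof of this theorem known to us is the one in [9]. It differs from Sect. 2.2 in three respects.

(a) *Prerequisites.* The proof in [9] draws on a coercivity estimate, the existence theorem, the convergence analysis of the penalty scheme, and a decay rate for the constraint violation (Proposition 1, Theorem 2, Proposition 5 and (2.15) there). Here the only preparation is Lemma 2, together with weak lower semicontinuity.

(b) *Calculus.* In [9] one needs the Fréchet derivative of $S$ and its adjoint, the inclusion $0\in\partial J(u_n)+S'(u_n)^*\lambda_n^\circ$, and bounds in $BV(\Omega)^*$. Here one expands a square twice, and $\partial J$ enters only through its definition.

(c) *The limit.* In [9] the product $\lambda_n(Ku_n-z)$ is split into three terms, one of which is controlled by the strong convergence of $Ku_n$. One must then still check that the limit of the subgradients lies in $\partial J(\tilde u)$. Both steps disappear, because the right-hand side of (2.8) converges by the definition of $\tilde\lambda$.

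General results do not appear to offer a shorter route. The multiplier theorem obtained by separation needs a constraint qualification, which Theorem 3 does not assume, and it says nothing about the limits of $\lambda_n$. The KKT theorems in [11, Sects. 5 and 6] cover quadratic penalties in Banach spaces, but they concern differentiable objectives and strong limit points. The abstract scheme in [8] also works with function values, but it proceeds through a dual problem and the semicontinuity of the optimal value function, neither of which is needed above.

Finally, the limit argument of [5, 13] cannot be applied verbatim to (2.6). For a general filter, $g(v)$ is only an element of $L^\infty(\Omega)$ and cannot be integrated against the measure $\tilde\lambda^\circ$. Passing to (2.8) avoids this pairing. It also eliminates $\sigma^2$, so that (ii) follows without first establishing complementarity.

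## 5 Conclusions

If the penalty multipliers are bounded in $L^1$, then every weak limit point of the penalized solutions solves both the locally constrained problem and a multi-scale total variation model, and it satisfies the optimality system of [9, Theorem 6]. The proof needs only inequality (2.6), weak\* compactness and lower semicontinuity. No strong convergence of the blurred iterates has to be assumed or verified.

## References

1. Acar, R., Vogel, C.R.: Analysis of bounded variation penalty methods for ill-posed problems. Inverse Probl. **10**, 1217–1229 (1994)
2. Almansa, A., Ballester, C., Caselles, V., Haro, G.: A TV based restoration model with local constraints. J. Sci. Comput. **34**, 209–236 (2008)
3. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
4. Bertalmio, M., Caselles, V., Rougé, B., Solé, A.: TV based image restoration with local constraints. J. Sci. Comput. **19**, 95–122 (2003)
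5. Bertsekas, D.P., Ozdaglar, A.E., Tseng, P.: Enhanced Fritz John conditions for convex programming. SIAM J. Optim. **16**, 766–797 (2006)
6. Bredies, K., Dong, Y., Hintermüller, M.: Spatially dependent regularization parameter selection in total generalized variation models for image restoration. Int. J. Comput. Math. **90**, 109–123 (2013)
7. Chambolle, A., Lions, P.-L.: Image recovery via total variation minimization and related problems. Numer. Math. **76**, 167–188 (1997)
8. Dolgopolik, M.V.: A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods. arXiv:2412.14269
9. Dong, Y., Hintermüller, M., Rincon-Camacho, M.M.: Automated regularization parameter selection in multi-scale total variation models for image restoration. J. Math. Imaging Vis. **40**, 82–104 (2011)
10. Hintermüller, M., Rincon-Camacho, M.M.: Expected absolute value estimators for a spatially adapted regularization parameter choice rule in $L^1$-TV-based image restoration. Inverse Probl. **26**, 085005 (2010)
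11. Kanzow, C., Steck, D., Wachsmuth, D.: An augmented Lagrangian method for optimization problems in Banach spaces. SIAM J. Control Optim. **56**, 272–291 (2018). arXiv:1807.04467
12. Langer, A.: Automated parameter selection for total variation minimization in image restoration. J. Math. Imaging Vis. **57**, 239–268 (2017). arXiv:1509.07442
13. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)
14. Rudin, L.I., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Physica D **60**, 259–268 (1992)
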